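# The Price of Relaxation for Quantile Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

A concurrent sketch may process its updates out of order, with each update overtaking at most $r$ others. We ask how much memory a quantile sketch needs if the stream is fixed in advance but this reordering is chosen by a strong adversary, one that knows all the coin flips ahead of time. For comparison-based sketches with constant failure probability, sufficiently small $\epsilon$, and streams of length $n\ge1/\epsilon$, we show that rank error $\epsilon n$ takes

$$\Theta\big(\epsilon^{-1}\log(2+\min\{r,\epsilon n\})\big)$$

stored elements. The known optimal bounds for randomised and for deterministic sketches are the two endpoints of this formula. The logarithmic cost arises even when $r$ is much smaller than the sketch, and it persists on arbitrarily long streams. We also bound the strong-adversary error of the standard Quantiles sketch from above and from below.

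## 1 Introduction

A quantile sketch summarises a stream of $n$ ordered elements so that it can return an element of any requested rank, up to an error of $\epsilon n$. The sequential problem is well understood in the comparison model. A deterministic sketch needs $\Theta(\epsilon^{-1}\log \epsilon n)$ elements [4, 7], whereas a randomised one with constant failure probability needs only $\Theta(1/\epsilon)$ [10].

Rinberg et al. [12] parallelise sketches by letting threads buffer updates. The shared sketch then receives an *$r$-relaxation* of the stream: every update may overtake $r$ earlier ones, and a query may miss $r$ updates. They consider two adversaries that choose the relaxation. The weak one does not see the coin flips, and the strong one knows them in advance. For quantiles they show that the weak adversary adds at most $r/n$ to the error. They set the strong adversary aside, because quantile sketches are sensitive to order and foreknowledge of the coins can hurt them even without concurrency.

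That reasoning concerns an adversary that controls the order completely. A scheduler does not: it is handed a stream and can hold back only $r$ elements at a time. We therefore ask how much of the benefit of randomisation survives an $r$-relaxation chosen by a strong adversary.

Existing bounds say little about this. A stream has exponentially many 1-relaxations, so a union bound over them does no better than a deterministic sketch. The danger is also real. The optimal sketch of Karnin et al. [10] begins by sampling one position from each group of consecutive elements. If small and large elements alternate and the groups have even size, then swaps within adjacent pairs put a small element in every sampled position. In the other direction, the lower bound of Cormode and Veselý [4] applies when $n\le r+1$, since every order is then a relaxation. It does not address long streams, or the case $r\le 1/\epsilon$.

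Table 1 gives the answer.

| Adversary | Stored elements | Source |
|---|---|---|
| Weak | $\Theta(\epsilon^{-1})$ | [10] |
| Strong, $r$-relaxation | $\Theta(\epsilon^{-1}\log(2+\min\{r,\epsilon n\}))$ | Corollary 1 |
| Strong, arbitrary order | $\Theta(\epsilon^{-1}\log(2+\epsilon n))$ | [4, 7] |

*Table 1: Comparison-based sketches with constant failure probability, small $\epsilon$, and $n\ge1/\epsilon$. Error is measured on the elements that the sketch receives.*

Thus a constant relaxation costs only a constant factor, while a relaxation of $(\epsilon n)^{0.01}$ removes the whole asymptotic advantage of randomisation. Our lower bound hides no updates from the query. It uses reordering alone, and so it also applies to a sequential sketch that $r+1$ threads share under a lock.

The closest earlier model is the bounded adversary of Guha and McGregor [8], which delays a limited number of elements of a *randomly ordered* stream. Here the stream is worst-case, and the adversary attacks the sketch's own randomness. In adversarially robust and white-box streaming [2, 3], and in their restricted variants [14], the adversary chooses the elements themselves.

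Our algorithm uses the components of [7, 10]. Its analysis places every possible execution between two reference executions that the adversary cannot influence, an idea that also underlies intermediate value linearisability [11]. Our lower bound uses nested pairs of indistinguishable streams, as do Hung and Ting [9] and Cormode and Veselý [4]. Their streams are built by inspecting the sketch, whereas ours must be drawn before the coins.

**Main contribution.** We determine the space that relaxation costs a comparison-based quantile sketch. We give (1) a sketch that withstands all $r$-relaxations at once, with a space bound independent of $n$; and (2) a matching lower bound, proved by coupling two input distributions that do not depend on the sketch. We also show (3) that the Quantiles sketch [1] used in [12], with even parameter $k\ge2\log_2 r$ and constant failure probability, has worst-case error $(1+o(1))\log_2 r/(4k)$ on long streams as $r\to\infty$.

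Section 2 defines the model and Section 3 recalls the sequential tools. Section 4 defines robustness and states the main results. Section 5 presents the algorithm, Section 6 proves the lower bound, and Section 7 analyses the Quantiles sketch. Section 8 concludes.

## 2 Model

A *stream* $A=a_1,\dots,a_n$ consists of distinct elements of an infinite ordered set. We write $A[t]$ for its first $t$ elements, and $R_A(x)$ for the number of its elements that are at most $x$. After $t$ updates, query$(\phi)$ with $\phi\in(0,1]$ asks for an element of rank $\lceil\phi t\rceil$.

As in [12], an oracle supplies the coins, and the sketch is deterministic once they are fixed. A sketch is *comparison-based* if all it learns about an arriving element is how it compares with the stored ones. Its *view* is the sequence of these outcomes. The coins and the view determine which elements it keeps. Together with $\phi$, they also determine which stored element a query returns. Here elements are identified by their arrival positions, and a discarded element cannot be recovered.

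*Space* is the maximum number of elements stored between updates. Our lower bound places no limit on other memory or on computation.

## 3 Background: sequential sketches

The *rank function* of a weighted list maps $x$ to the total weight of the entries that are at most $x$.

**Deterministic summaries.** For every integer $k\ge1$, the GK sketch [7] is deterministic and comparison-based, stores $O(k\log(2+t/k))$ elements during $t$ updates, and returns an element whose rank is within $t/k$ of any requested rank. Repeated inputs are ordered by arrival.

For $t\ge k$, the *digest* of a GK sketch is the list of its answers for the ranks $\lceil jt/k\rceil$, $j=1,\dots,k$, each with weight $t/k$. The $j$th answer has rank within $2t/k$ of $jt/k$. Hence the digest's rank function is everywhere within $3t/k$ of the true one. For $t<k$, we keep the input and use it as the digest.

To *prune* a list of total weight $t$, take for each $j=1,\dots,k$ the smallest entry of rank at least $jt/k$, and give it weight $t/k$. This changes the rank function by at most $t/k$.

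**Compactors.** A compactor [1, 10] at level $h$ is a buffer of even capacity holding elements of weight $2^h$. When full, it sorts them and flips a coin. It then passes either the odd or the even positions to level $h+1$, in increasing order, and discards the rest. At any fixed $x$, this either leaves the rank function unchanged or changes it by $\pm2^h$ with equal probabilities. Keeping the odd positions never decreases it, and keeping the even ones never increases it.

The *Quantiles sketch* $Q_k$ is an unbounded chain of compactors of capacity $2k$, starting at level 0. This is the version of [1] described in [5].

**From ranks to quantiles.** A list of total weight $t$ with rank function $\hat R$ answers a request for rank $i$ with its smallest entry $y$ such that $\hat R(y)\ge i$.

**Lemma 1.** *Let $C$ be a set of $t$ elements, let $1\le i\le t$, and let $\eta\ge0$. There are at most two test elements, depending only on $C$, $i$ and $\eta$, such that if $|\hat R-R_C|\le\eta$ at the test elements, then $|R_C(y)-i|\le\eta+1$.*

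*Proof.* Let $x^+$ and $x^-$ have ranks $\lceil i+\eta\rceil$ and $\lceil i-\eta\rceil-1$ in $C$. Then $\hat R(x^-)<i\le\hat R(x^+)$, so $x^-<y\le x^+$. If one of these ranks is outside $[1,t]$, the corresponding bound is trivial. ∎

## 4 Robustness to relaxation

The following is the relaxation of [12], applied to a sequence of updates followed by a query.

**Definition 1.** A stream $B$ is an *$r$-relaxation* of $A$ if it is an ordering of a subset of $A$ that omits at most $r$ elements, and for each element of $B$, at most $r$ of its predecessors in $A$ fail to precede it in $B$. It is *complete* if it omits nothing.

The sketch receives $B$ and is not told the positions that its elements had in $A$.

Relaxations arise when $N$ threads fetch elements from a common feed $A$. Consider the optimised algorithm of [12], with unfiltered local buffers of $b$ elements that are merged by inserting their contents. Each thread holds at most $2b$ unmerged elements, so the shared sketch receives a $2Nb$-relaxation of the fetched prefix.

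Conversely, suppose that the threads update a single sketch under a lock. The scheduler can keep them holding the $N$ oldest undelivered elements and choose which goes next. It can therefore produce every complete $(N-1)$-relaxation.

If $a_i$ is the $j$th element of $B$, then $i\le j+r$. So $B[t]$ is a subset of $A[t+r]$, and

$$|R_{B[t]}(x)-R_{A[t]}(x)|\le r\qquad\text{for all }x\text{ and all }t\le|B|. \tag{1}$$

**Definition 2.** A sketch is *$(\epsilon,\delta,r)$-robust at length $n$* if, for every stream $A$ of length $n$ and every $\phi$, the following holds with probability at least $1-\delta$ over the coins. For *every* non-empty $r$-relaxation $B$ of $A$, the answer $y$ to query$(\phi)$ after processing $B$ satisfies

$$\big|R_B(y)-\lceil\phi|B|\rceil\big|\le\epsilon|B|.$$

Such an answer has rank within $\epsilon n+r+1$ of $\phi n$ in $A$. We can now state the main results.

**Theorem 1.** *For all $\epsilon,\delta\in(0,1/2]$ and $r\ge0$, there is a comparison-based sketch that is $(\epsilon,\delta,r)$-robust at every length $n$, need not know $n$, and has space*

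$$O\big(\epsilon^{-1}\log(2+\min\{r+\log(1/\delta),\ \epsilon n\})\big).$$

**Theorem 2.** *Let $s\ge1$ and $K\ge3$ be integers with $\ln K\le s+1$. Let $r\ge400K^7$ and $n\ge10^7K^3(s+1)$. For every comparison-based sketch with space $s$, there is a stream of length $n$ such that, with probability at least $3/8$, some complete $r$-relaxation of it makes the median query err in rank by more than*

$$10^{-6}\,\frac{n\ln K}{s+1}.$$

**Corollary 1.** *Fix $\delta\in(0,1/3]$. For all $\epsilon\le5\cdot10^{-7}$, $n\ge1/\epsilon$ and $r\ge0$, the least space of a comparison-based sketch that is $(\epsilon,\delta,r)$-robust at length $n$ is $\Theta(\epsilon^{-1}\log(2+\min\{r,\epsilon n\}))$.*

*Proof.* Theorem 1 gives the upper bound. Let $M=\min\{r,\epsilon n\}$.

A stored element is a valid answer for at most $2\epsilon n+1\le3\epsilon n$ ranks, and in expectation at least $2n/3$ ranks must be answered correctly. So the space is at least $2/(9\epsilon)$, which suffices when $M$ is bounded by a constant.

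For larger $M$, take $K=\lfloor M^{1/8}\rfloor$ and $s+1=\lfloor10^{-6}\epsilon^{-1}\ln K\rfloor$. Then $s+1\ge\ln K$ and $400K^7\le r$. Also $10^7K^3(s+1)\le10K^3\epsilon^{-1}\ln K\le n$. By Theorem 2, a sketch with space $s$ errs by more than $\epsilon n$ with probability at least $3/8>\delta$. ∎

## 5 A robust sketch

The adversary can decide which element occupies a given position. By (1), however, it can change the number of elements below $x$ in a block of positions by at most $2r$. We therefore summarise blocks of about $r/\epsilon$ elements deterministically, and apply randomness only to the summaries. The adversary still perturbs every summary with knowledge of the coins. The perturbations are not amplified, because the randomised stage is monotone.

### 5.1 Algorithm

Let $k$ be the least power of two with $k\ge23/\epsilon$, and set

$$\rho=r+1,\qquad \Lambda=\lceil\ln(8\rho/\delta)\rceil.$$

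A *block* consists of $\rho k$ consecutive updates. Its digest consists of $k$ *tokens*, each representing $\rho$ elements. *Epoch* $e=0,1,\dots$ consists of $2^e\Lambda$ blocks. (Growing epochs are a standard way to handle an unknown length; see, e.g., [6].)

The tokens of epoch $e$ pass through a *pipeline* of the kind introduced in [10]. Let $e_0=\max\{0,e-\log_2k\}$. A sampler splits the tokens into consecutive groups of size $2^{e_0}$, and at the end of each group it releases the token at a uniformly random position. It is followed by compactors at levels $h=e_0,\dots,e-1$, where level $h$ has capacity $k/2^{\lfloor(e-h)/2\rfloor}$.

These capacities are even, divide $k$, and sum to at most $3k$. The pipeline emits $\Lambda k$ tokens during the epoch and is empty at its end. In epoch 0 it passes every token through.

**Algorithm 1: Robust sketch.**

```
variables: GK sketches block and top (parameter k); list archive; e ← 0

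update(a):
    insert a into block
    if block has received ρk elements:
        feed the digest of block, in increasing order, to the pipeline
        insert the tokens that leave the pipeline into top
        reset block
        if epoch e is complete:
            add the digest of top, with weights scaled by 2^e·ρ, to archive
            prune archive; reset top; e ← e + 1

query(φ): answer from the union of
    archive, and the digest of block;
    the digest of top, with weights scaled by 2^e·ρ;
    the tokens in the compactors, with weight 2^h·ρ at level h;
    the latest token, with weight ρ × (size of the unfinished sampler group)
```

After $t$ updates, the list used by a query has total weight $t$. The two GK sketches receive at most $\min\{n,\rho k\}$ and $\min\{n,\Lambda k\}$ inputs between resets, and everything else takes space $O(k)$. This gives the space bound of Theorem 1.

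### 5.2 Error analysis

Fix the number of updates, and let $E$ be the current epoch. We may run the pipelines on a sequence $z$ of bits in place of the tokens, sorting ones before zeros. Let $\Phi(z)$ be the total weight of the ones that are in a compactor or have left a pipeline. Here a bit has weight $2^h$ at level $h$, and weight $2^e$ after leaving pipeline $e$. If $z$ indicates the tokens that are at most $x$, then $\Phi(z)$ is the corresponding weight of such tokens. Let $|z|$ be the number of ones in $z$.

**Lemma 2.** *For every setting of the coins, $\Phi$ is non-decreasing in each bit. For every fixed $z$, we have $\big|\Phi(z)-|z|\big|\le4\Lambda2^E$ with probability at least $1-2\exp(-\Lambda)$.*

*Proof.* The schedule of samplings and compactions, and the coin used by each, do not depend on the data. Sorting bits and selecting fixed positions are monotone operations. This proves the first claim.

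For fixed $z$, the changes in weight caused by successive samplings and compactions are martingale differences. In epoch $e$, level $e-j$ performs at most $2^{j+\lfloor j/2\rfloor}\Lambda$ compactions, each causing a change of at most $2^{e-j}$. The squares of these bounds sum to at most

$$\Lambda4^e\sum_{j\ge1}2^{\lfloor j/2\rfloor-j}=2\Lambda4^e.$$

The sampler changes nothing if $e_0=0$. Otherwise it contributes at most $2^{e-e_0}\Lambda k\cdot4^{e_0}=\Lambda4^e$. The total over all epochs is at most $4\Lambda4^E$.

By Azuma's inequality, the total change exceeds $3\Lambda2^E$ in absolute value with probability at most $2\exp(-9\Lambda/8)$. The unfinished sampler group accounts for at most $2^E$ further ones. ∎

*Proof of Theorem 1.* Fix $A$, $\phi$, and one of the at most $\rho$ possible lengths $t$ of $B$. The length determines $E$. Let $\hat R$ be the rank function of the query's list.

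If $t<k$, the answer is exact. If $t\ge k$ and $E=0$, the list results from at most two rounds of digests, so $|\hat R-R_B|\le6t/k$ everywhere. Lemma 1 then bounds the error by $7t/k$.

Now let $E\ge1$, so that $t\ge2^{E-1}\Lambda\rho k$. Fix $x$, and let $c_j$ count the elements that are at most $x$ in the $j$th block of $A[t]$. By (1), the corresponding count in $B$ is within $2r$ of $c_j$. Hence a complete block of $B$ yields a number of tokens at most $x$ that is within $5$ of $c_j/\rho$. These tokens come first in the block's digest.

Define bit sequences $z^-$ and $z^+$ with $k$ bits per complete block. In block $j$ they have, respectively,

$$\max\{0,\lceil c_j/\rho-5\rceil\}\qquad\text{and}\qquad\min\{k,\lfloor c_j/\rho+5\rfloor\}$$

ones, followed by zeros. They depend on neither the coins nor $B$. The indicator sequence $z$ of every relaxation of length $t$ satisfies $z^-\le z\le z^+$ coordinatewise, and therefore

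$$\Phi(z^-)\le\Phi(z)\le\Phi(z^+).$$

Apply Lemma 2 to $z^-$ and $z^+$. With probability at least $1-4\exp(-\Lambda)$, all these relaxations satisfy

$$\Big|\rho\,\Phi(z)-\sum_{j\text{ complete}}c_j\Big|\le\frac{5t}{k}+4\Lambda2^E\rho\le\frac{13t}{k}.$$

Four sources of error remain:

- The counts in the unfinished blocks of $A[t]$ and $B$ differ by at most $2r\le2t/k$.
- The digests of `top` and of the unfinished block cover disjoint parts of the stream, and add at most $3t/k$.
- The archive's weight at least doubles between prunings, so they add at most $2t/k$.
- The latest token has weight at most $2^E\rho\le2t/k$.

Thus $|\hat R(x)-R_{A[t]}(x)|\le22t/k$.

Apply this to the test elements of Lemma 1 for $C=A[t]$, $i=\lceil\phi t\rceil$ and $\eta=22t/k$. By (1), the answer's rank error in $B$ is at most $22t/k+1+r\le23t/k\le\epsilon t$. Summing over lengths and test elements, the failure probability is at most $8\rho\exp(-\Lambda)\le\delta$. ∎

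## 6 Deriving the lower bound

We construct two input distributions that do not depend on the coins. For each setting of the coins, we couple them so that the two inputs have relaxations with the same view but different ranks.

The inputs are built from short windows. Section 6.1 shows that a relaxation can perturb a window's shape. Section 6.2 shows that the sketch cannot detect certain perturbations, which shift ranks by an $\Omega(\ln K/s)$ fraction of the window on average. Section 6.3 turns these perturbations into an exact coupling, and Section 6.4 repeats it along the stream. Exactness matters because the number of windows is unbounded.

Throughout, set

$$\lambda=\ln K,\qquad m=48(s+1),\qquad T=2K,\qquad L=Tm.$$

Note that $1<\lambda\le\min\{s+1,K/2\}$. All vector norms are maximum norms.

### 6.1 Windows and layouts

A *window* is an ordering of $\{1,\dots,5L\}$. We build windows from increasing *runs* numbered $0,\dots,T$, with lengths

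$$\ell_0=L,\qquad\ell_1=\dots=\ell_{T-1}=m,\qquad\ell_T=3L+m.$$

A *layout* is an integer vector $p=(p_1,\dots,p_T)$ with $0\le p_t\le L+(t-1)m$. In the window $\pi(p)$, the runs arrive in order, and the whole of run $t$ lies above exactly $p_t$ of the earlier elements and below the others.

*Gap $Z$* is the space between the values $Z$ and $Z+1$. Since $p_T<2L$, every gap $Z\in[2L,3L]$ lies inside the last run.

**Lemma 3.** *For every layout $p$ and integer $\Delta\ge0$, there is a window $\alpha(p)$ such that $\pi(p')$ is a complete $4T\Delta$-relaxation of $\alpha(p)$ for every layout $p'$ with $\|p'-p\|\le\Delta$.*

*Proof.* The run containing a value $v$ can be found as follows. Start with $v_T=v$, and for $t=T,\dots,1$ apply one of three cases:

- If $v_t\le p_t$, set $v_{t-1}=v_t$.
- If $v_t>p_t+\ell_t$, set $v_{t-1}=v_t-\ell_t$.
- Otherwise stop; $v$ is in run $t$.

If the procedure never stops, $v$ is in run 0. Since $v_t$ is the rank of $v$ among runs $0,\dots,t$, it determines $v$.

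Call $v$ *fragile* if, at some step reached, $v_t$ or $v_t-\ell_t$ lies in $(p_t-\Delta,p_t+\Delta]$. At most $4T\Delta$ values are fragile. For any other value, the procedure takes the same steps under $p'$ as under $p$. Hence the non-fragile values appear in the same order in $\pi(p)$ and $\pi(p')$.

Let $\alpha(p)$ list the fragile values in increasing order, and then the others in that common order. Only fragile values are overtaken in $\pi(p')$. ∎

From now on we fix $\Delta=25K^5T$, so that $4T\Delta=400K^7\le r$.

### 6.2 Shifts that the sketch cannot see

In our random layout, a run usually continues where the previous one ended. Occasionally it jumps down by a heavy-tailed amount. For $u\in[0,1]^T$, define

$$w_t=\max\Big\{1,\frac1{1/K+4\lambda u_t}\Big\},\qquad J_t=\lfloor m(w_t-1)\rfloor,$$

and define the layout $p=p(u)$ by

$$\tau_1=L,\qquad p_t=\max\{0,\tau_t-J_t\},\qquad\tau_{t+1}=p_t+m.$$

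Here $\tau_t$ is the rank of the last element of run $t-1$ among runs $0,\dots,t-1$. Since $w_t$ is $4\lambda K^2$-Lipschitz in $u_t$,

$$\|p(u)-p(u')\|\le T\big(4\lambda K^2m\|u-u'\|+1\big). \tag{2}$$

When $u$ is uniform, the $w_t$ are independent. Each has density $1/(4\lambda w^2)$ on $(1,K)$ and its remaining mass at 1. In particular, $\mathbb E J_t\le m/4$.

Call $t$ a *survivor* if $p_{t'}\ge p_t$ for all $t'>t$. In that case, for every $t'\ge t$, runs $t,\dots,t'$ occupy consecutive ranks among runs $0,\dots,t'$, starting at $p_t+1$. This follows by induction on $t'$, because $p_t\le p_{t'}\le\tau_{t'}$.

Fix the coins. Suppose that the sketch has processed some prefix, and that the next window lies in a single gap of that prefix. The *context* consists of the view so far, together with the position of this gap among the stored elements. Fix a context and feed the sketch $\pi(p(u))$.

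Let $g_t$ be the largest $g\in\{0,\dots,\tau_t-p_t\}$ such that the elements of ranks $p_t+1,\dots,p_t+g$ among runs $0,\dots,t-1$ have all been discarded before run $t$ begins. Define

$$d_t=\begin{cases}\min\{g_t,48K^2\}&\text{if }t\text{ is a survivor},\\0&\text{otherwise},\end{cases}\qquad D(u)=\sum_{t=1}^Td_t.$$

**Lemma 4.** *For every integer $\sigma\in[0,D(u)]$, there is a layout $p'$ with $\|p'-p(u)\|\le\sigma$ and $p'_T=p_T+\sigma$ such that the sketch has the same view on $\pi(p(u))$ and $\pi(p')$. Moreover, for $Z\in[2L,3L]$, gap $Z$ of the first window and gap $Z+\sigma$ of the second have the same position among the elements stored at the end.*

*Proof.* Identify elements by their arrival positions. Put a marker in gap $Z$ and treat it as attached to run $T$. Write $\sigma=\sum_t\sigma_t$ with integers $0\le\sigma_t\le d_t$. Let $S_t$ consist of the elements of ranks $p_t+1,\dots,p_t+\sigma_t$ among runs $0,\dots,t-1$.

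Process the survivors in decreasing order. When we reach $t$, runs $t,\dots,T$ and the marker form an interval of the order, immediately below $S_t$. Indeed, this holds initially. For a later survivor $t'$, the set $S_{t'}$ is contained in runs $t,\dots,t'-1$, since its ranks lie in $(p_t,\tau_{t'}]$. So processing $t'$ only rearranges the inside of the interval.

To process $t$, move the interval to just above $S_t$. This adds $\sigma_t$ to each of $p_t,\dots,p_T$ and to the marker's gap. Let $p'$ be the final layout.

Every reversed comparison is between a member of some $S_t$ and either the marker or an element of runs $t,\dots,T$. In the original execution, $S_t$ is discarded before run $t$ begins. By induction on the arrivals, the two executions have the same view and store the same elements. No element stored at the end has changed sides with respect to the marker. ∎

Taking $\sigma=D(u)$ and using $p'_T<2L$, we obtain

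$$D(u)\le\min\{2L,\ 48K^2T\}. \tag{3}$$

The next lemma is the source of the logarithm. The sketch cannot predict the scale of the next jump, so it must spread its $s$ elements over about $\lambda$ scales.

**Lemma 5.** *In every context, $\mathbb ED(u)\ge T\lambda/3$ for uniform $u$.*

*Proof.* Fix $t$. We have $\tau_t\ge L-\sum_{i<t}J_i$, and the sum has mean at most $L/4$. So with probability at least $1/2$, $\tau_t\ge L/2=Km$. Condition on values of $u_1,\dots,u_{t-1}$ for which this holds. They determine the elements stored before run $t$, and they ensure that $p_t=\tau_t-J_t$.

Mark the following points of $[1,K]$:

- the points $K^{i/(s+1)}$ for $i=0,\dots,s+1$;
- the points $1+j/m$, $j\ge1$, for which the element of rank $\tau_t-j+1$ among runs $0,\dots,t-1$ is stored.

The marks cut $[1,K]$ into at most $2(s+1)$ intervals. Each interval $(a,b)$ has logarithmic length $\theta=\ln(b/a)\le\lambda/(s+1)\le1$, and these lengths sum to $\lambda$.

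Suppose that $w_t\in(a,b)$. Every $j\le J_t$ whose element is stored has $1+j/m\le a$. Hence

$$g_t\ge J_t-m(a-1)\ge m(w_t-a)-1.$$

Also $m(w_t-a)\le mK\theta\le48K^2$, so the same lower bound holds for $\min\{g_t,48K^2\}$. Now

$$\int_a^b\frac{w-a}{w^2}\,dw=\theta-1+\exp(-\theta)\ge\frac{\theta^2}3.$$

Summing over the intervals and applying the Cauchy–Schwarz inequality, the conditional expectation of $\min\{g_t,48K^2\}$ is at least

$$\frac m{4\lambda}\cdot\frac{\lambda^2}{6(s+1)}-1=2\lambda-1\ge\lambda.$$

Finally, $p_{t+l}\ge p_t+\sum_{i=1}^l(m-J_{t+i})$. So $t$ is a survivor if none of the averages $(J_{t+1}+\dots+J_{t+l})/l$ exceeds $m$. This event is independent of $u_1,\dots,u_t$. The averages form a non-negative reverse martingale with mean at most $m/4$, so Doob's maximal inequality gives the event probability at least $3/4$. Therefore $\mathbb Ed_t\ge\frac12\cdot\lambda\cdot\frac34\ge\lambda/3$. ∎

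### 6.3 Coupling one window

The available shift $D(u)$ depends on the coins and on $u$, and it may be zero. Adding it to the gap would make the second input depend on the coins. We remove that dependence by perturbing $u$ slightly, using Rosenblatt's transformation [13].

**Lemma 6.** *Let $0\le\gamma<1$. If $u$ has a density $f$ on $[0,1]^T$ with $\inf f\ge(1-\gamma)\sup f$, then there is a function $u'$ of $u$ that is uniform on $[0,1]^T$ and satisfies $\|u'-u\|\le\gamma$.*

*Proof.* Let $G$ be the conditional distribution function of $u_t$ given $u_1,\dots,u_{t-1}$, and set $u'_t=G(u_t)$. Each $u'_t$ is uniform given the earlier coordinates, so $u'$ is uniform.

The conditional density is proportional to an integral of $f$ over the later coordinates. Its infimum is therefore at least $1-\gamma$ times its supremum, and hence at least $1-\gamma$. Thus $G(y)\ge(1-\gamma)y$ and $1-G(y)\ge(1-\gamma)(1-y)$, which give $|G(y)-y|\le\gamma$. ∎

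For $\beta\in[0,1/2]$, let $\nu_\beta$ be the distribution on $[0,1]$ with density $1+\beta(2z-1)$. Its distribution function is $F_\beta(z)=z-\beta z(1-z)$. Set $\bar\beta=\lambda/(12m)$.

We define two distributions, $\mathcal W_0$ and $\mathcal W_1$, on pairs consisting of a window and a gap. In both, the window is $\alpha(p(u))$ for uniform $u$, and the gap is $2L+\lfloor Lz\rfloor$ for an independent $z$. Under $\mathcal W_0$ the variable $z$ is uniform, and under $\mathcal W_1$ it has distribution $\nu_{\bar\beta}$. The expected gaps differ by

$$\mu=\bar\beta\sum_{i=1}^L\frac iL\Big(1-\frac iL\Big)=\bar\beta\,\frac{L^2-1}{6L}\ge\frac{T\lambda}{84}.$$

**Lemma 7.** *For every setting of the coins and every context, there is a coupling of $(V_0,Z_0)\sim\mathcal W_0$ and $(V_1,Z_1)\sim\mathcal W_1$ in which, with probability one:*

1. *$0\le Z_1-Z_0\le3K^2T$; and*
2. *$V_0$ and $V_1$ have complete $r$-relaxations that, with gaps $Z_0$ and $Z_1$ respectively, lead to the same next context.*

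*Proof.* Let $\beta(u)=\bar\beta D(u)/\mathbb ED$. It has mean $\bar\beta$. By Lemma 5 and (3),

$$\beta(u)\le\frac{D(u)}{4L}\le\gamma,\qquad\text{where }\gamma=\min\Big\{\frac12,\frac{12K^2}m\Big\}.$$

Draw $u$ uniformly, draw $z_1$ from $\nu_{\beta(u)}$, and put $z_0=F_{\beta(u)}(z_1)$. Then $z_0$ is uniform and independent of $u$. Since the density of $\nu_\beta$ is affine in $\beta$, the marginal distribution of $z_1$ is $\nu_{\bar\beta}$.

Given $z_1$, the density of $u$ is proportional to $1+\beta(u)(2z_1-1)$, so it satisfies the hypothesis of Lemma 6. Applying that lemma for each $z_1$ yields a uniform $u'$, independent of $z_1$, with $\|u'-u\|\le\gamma$. Set

$$V_0=\alpha(p(u)),\qquad V_1=\alpha(p(u')),\qquad Z_i=2L+\lfloor Lz_i\rfloor\quad(i=0,1).$$

The two pairs have the required distributions.

Let $\sigma=Z_1-Z_0$. Since $0\le z_1-z_0\le\beta(u)/4$,

$$0\le\sigma\le\lceil D(u)/16\rceil\le\min\{D(u),\ 3K^2T\}.$$

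Take $p'$ from Lemma 4. The window $\pi(p(u))$ with gap $Z_0$ and the window $\pi(p')$ with gap $Z_1$ lead to the same context. By Lemma 3, the first is a complete $r$-relaxation of $V_0$. By (2),

$$\|p'-p(u')\|\le3K^2T+T(48\lambda K^4+1)\le25K^5T=\Delta,$$

so the second is a complete $r$-relaxation of $V_1$. ∎

The factor $m$ in (2) cancels against the factor $1/m$ in $\gamma$. This is why the required relaxation does not grow with $s$.

### 6.4 Long streams

*Proof of Theorem 2.* Let $W=\lfloor n/(20L)\rfloor$. Since $L=96K(s+1)$, we have $W\ge5000K^2$ and $W\ge n/(25L)$.

For $i\in\{0,1\}$, define a distribution $\mathcal D_i$ on streams as follows. Draw $W$ independent pairs from $\mathcal W_i$. Concatenate the windows, placing the values of each inside the chosen gap of its predecessor. Finish with an increasing *tail* of $n-5LW\ge3n/4$ elements inside the last chosen gap. The $j$th tail element has rank $j$ plus the sum of the $W$ gaps.

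Fix the coins, and couple $\mathcal D_0$ and $\mathcal D_1$ by applying Lemma 7 to each window in turn. By induction, the two relaxed executions reach the same context after every window. Given the past, each new pair has distribution $\mathcal W_0$ or $\mathcal W_1$, so the inputs have exactly the distributions $\mathcal D_0$ and $\mathcal D_1$.

Deliver the tails in order. We obtain complete $r$-relaxations of the two inputs on which the sketch has the same view. The median query therefore returns the same arrival position in both.

Let $S$ be the sum of $Z_1-Z_0$ over the windows. Each term lies in $[0,3K^2T]$ and has conditional mean $\mu$ given the past. Hence $\mathbb ES=W\mu$ and $\operatorname{Var}S\le3K^2TW\mu$. Chebyshev's inequality gives

$$\Pr[S\le W\mu/2]\le\frac{12K^2T}{W\mu}\le\frac{1008K^2}W<\frac14.$$

Write $\eta=10^{-6}n\lambda/(s+1)$. With probability at least $3/4$,

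$$S>\frac{W\mu}2\ge\frac{n\lambda}{201600(s+1)}>2\eta.$$

Suppose this happens. If the returned position is in the tail, its ranks in the two streams differ by $S$, so one answer errs by more than $\eta$. Otherwise its rank is at most $n/4$ or exceeds $3n/4$, and both answers err by more than $\eta$.

Call an input *bad* for the coins if some complete $r$-relaxation of it causes an error above $\eta$. We have shown that $\mathcal D_0(\text{bad})+\mathcal D_1(\text{bad})\ge3/4$ for every setting of the coins. Neither distribution depends on the coins. By averaging, some fixed input is bad with probability at least $3/8$. ∎

## 7 Quantiles sketch error bounds

We now return to the case omitted in [12], the sketch $Q_k$ under a strong adversary. Its space grows with $n$, so Theorem 2 does not determine its error on long streams. The next theorem shows that the adversary controls the rounding in roughly the lowest $\log_2r$ levels, and that each such level costs $1/(4k)$.

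**Theorem 3.**

*(a) For $r\ge1$, $\delta\in(0,1)$ and $n\ge2rk$, the sketch $Q_k$ is $(\epsilon,\delta,r)$-robust at length $n$ for*

$$\epsilon=\frac1k\left(\frac{\lceil\log_2(r+1)\rceil}4+6+\sqrt{\ln\frac{4(r+1)}\delta}\right).$$

*(b) Let $k$ be even, let $g$ be an integer with $12<g\le k/2$, let $r\ge3g2^g$, and let $n$ be a multiple of $2^gk$. There are a stream of length $n$ and a query such that, with probability at least $0.98$, some complete $r$-relaxation causes a rank error of at least $(g-12)n/(4k)$.*

For large $r$ and even $k\ge2\log_2r$, part (b) allows $g=\log_2r-O(\log\log r)$. With $\delta\le1/3$ fixed, the two bounds then have the same leading term, $\log_2r/(4k)$.

*Proof.* We begin with notation common to both parts. Fix $g\ge1$ and a number $t$ of updates. Call levels $0,\dots,g-1$ *low*, and split the updates into blocks of length $2^gk$. A complete block leaves the low levels empty and passes $k$ sorted tokens to level $g$.

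Let $X_j$ be the sum of $2^h$ over the low compactions of block $j$ that keep the odd positions, where $h$ is the compaction's level. Let $X=\sum_jX_j$. Level $h$ compacts $\lfloor t/(2^{h+1}k)\rfloor$ times. So $\mathbb EX\le gt/(4k)$, with equality if all blocks are complete.

Suppose that the higher levels receive a bit sequence determined by the low coins, and let $Y$ be the change they make to the total weight of its ones. Expose the low coins first. Then $X-\mathbb EX+Y$ is a sum of martingale differences, with a term bounded by $2^h$ for each level-$h$ compaction. The squares of these bounds sum to at most

$$\sum_{h:\,2^{h+1}k\le t}\frac{t\,2^h}{2k}\le\frac{t^2}{2k^2}.$$

By Azuma's inequality, for either sign and every $a\ge0$,

$$\Pr\big[\pm(X-\mathbb EX+Y)>at/k\big]\le\exp(-a^2). \tag{4}$$

(a) Take $g=\lceil\log_2(r+1)\rceil$. Fix $x$ and a length $t\ge n-r\ge rk$. Let $c_j$ count the elements that are at most $x$ in block $j$ of $A[t]$. In any relaxation, the elements that are at most $x$ in block $j$ have weight at most $c_j+2r+X_j$ after its low compactions.

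Use the reference bit sequence with $\min\{k,\lfloor(c_j+2r+X_j)/2^g\rfloor\}$ leading ones in each complete block $j$. The higher levels are monotone, as in Lemma 2. Thus all relaxations of length $t$ satisfy

$$\hat R(x)\le R_{A[t]}(x)+2r\Big(\frac t{2^gk}+1\Big)+X+Y\le R_{A[t]}(x)+\frac{4t}k+X+Y.$$

By (4), the overestimate is at most $(g/4+4+a)t/k$, except with probability $\exp(-a^2)$. The same argument, with the compactions that keep the even positions, bounds the underestimate.

Take $a=\sqrt{\ln(4(r+1)/\delta)}$ and a union bound over lengths, signs, and the test elements of Lemma 1. That lemma and (1) add at most $1+r\le2t/k$ to the error.

(b) Let the input alternate between *small* elements, which are at most $x$, and *large* ones, which exceed $x$. The low compactions of a block form a complete binary tree of depth $g$. Its leaves are the block's $2^g$ consecutive chunks of $k$ positions.

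For block $j$, let $q_j=\lfloor X_j/2^g\rfloor\le g/2$. Among its low compactions that keep the odd positions, select a set whose weights $2^h$ sum to exactly $2^gq_j$. Taking them in decreasing order of weight achieves this, since each weight divides both the preceding partial sum and the target.

Label the root $k/2+q_j$. Give the children of a node labelled $v$ the labels $v$ and $v-1$ if the node is selected, and $v$ and $v$ otherwise. All labels lie in $[k/2-g,\,k/2+g]\subseteq[0,k]$. The leaf labels sum to

$$2^g(k/2+q_j)-2^gq_j=2^{g-1}k,$$

which is the number of small elements in the block.

Reorder the block so that each chunk contains as many small elements as its label. Preserve the order within each type, and alternate the types within a chunk for as long as possible. The numbers of small and large elements delivered never differ by more than $2g2^g+1\le r$. So this is a complete $r$-relaxation.

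By induction up the tree, each compaction outputs as many small elements as its label. Block $j$ therefore yields $k/2+q_j$ small tokens, a number determined by the low coins. Consequently,

$$\hat R(x)=\frac n2+2^g\sum_jq_j+Y\ge\frac n2-\frac nk+X+Y.$$

By (4) with $a=2$, with probability at least $0.98$ this is at least the integer $i=n/2+(g-12)n/(4k)$. In that case query$(i/n)$ returns a small element, whose rank is at most $n/2$. ∎

## 8 Conclusions

Against a weak adversary, the effect of relaxation on a quantile sketch fades as the stream grows. Against a strong adversary it persists, because the same $r$ buffer slots can bias each new part of the stream. For comparison-based sketches with small $\epsilon$ and constant failure probability, the cost is a factor of $\Theta(\log(2+\min\{r,\epsilon n\}))$ in space. Summarising short blocks deterministically before using any randomness attains this bound.

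Our lower bound uses two features of the model in [12]: the adversary knows the coins in advance, and a held-back update may wait for a long time. It makes no claim about schedulers that see only past coins. It would be interesting to determine the cost when every update moves by at most $r$ positions, or when updates carry their original sequence numbers.
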